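# Frozen Blocks in Matrix Sketching: Lower Bounds, a Near-Matching Algorithm, and Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyadic Block Sketching approximates the covariance matrix of a linear bandit to a prescribed spectral error $\epsilon$. It rewrites one active block and keeps the others frozen, but the active block is as large as all the others together. We ask how much smaller it could be. We consider all sketches with $A$ rewritable bits and $F$ append-only bits that can be read for free, on streams of $T\ge d$ rows of norm at most one.

For $\epsilon\ge1$ and $d\log T\lesssim A\lesssim d\min\{d,T/\epsilon\}$, the least possible $F$ is $\tilde\Theta(Td)$ for deterministic sketches and $\tilde\Theta(\min\{Td,\ d^2T^2/(A\epsilon^2)\})$ for randomized ones. For $\epsilon\le T^{1/2-\gamma}$ and large $T\ge d^{2/\gamma}$, even a randomized sketch needs $A=\Omega(\gamma d^2\log T)$ or $F=\Omega(\gamma Td\log T)$. Up to constants, it must keep the whole covariance matrix active or freeze the whole stream.

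A related barrier applies to any reward-independent sketch that gives the least squares estimator a small bias. It does not apply to regret itself. With a different estimator, $O(d)$ rewritable real numbers and $\tilde O(d)$ frozen rows give $\tilde O(d\sqrt T)$ regret.

## 1 Introduction

In a stochastic linear bandit, a learner picks an arm $x_t\in\mathbb R^d$ in each of $T$ rounds and receives a reward with mean $x_t^\top\theta_\star$. OFUL (Abbasi-Yadkori et al., 2011) attains $\tilde O(d\sqrt T)$ regret by maintaining the covariance matrix $X^\top X$ of the played arms. Kuzborskij et al. (2019) and Chen et al. (2021) replace this matrix by a Frequent Directions (FD) sketch of fixed size. Their bounds deteriorate with the spectral error of the sketch, which a fixed size cannot control.

Wen et al. (2024) control it with Dyadic Block Sketching (DBS). The stream is cut into blocks, and each block receives a sketch twice as large as the previous one. Only the last block is active, and the cost of updating the sketch is charged to that block. The total error is $O(\epsilon)$ for a prescribed $\epsilon$. On long full-rank streams, DBS stops freezing blocks and returns to exact rank-one updates.

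Since the sizes double, freezing saves only a constant factor in the active size. One might hope to save more by changing the schedule, encoding the blocks differently, randomizing, or consulting old blocks while building new ones. This leads to our question: *How small can the active part of a sketch be, if everything else is written once and never changed?*

We answer it up to logarithmic factors. There are three contributions.

- **Lower bounds for all such sketches.** Suppose the active memory is about $ad$ bits, with $a$ below a small multiple of $\min\{d,T/\epsilon\}$. A deterministic sketch must then freeze $\Omega(Td)$ bits. A randomized sketch must freeze $\Omega(d\min\{T,T^2/(a\epsilon^2)\})$ bits. At long horizons and $\epsilon\le T^{1/2-\gamma}$, the bounds are tight up to constants, and they show that the exact-update fallback of DBS cannot be avoided at a useful price.

- **A near-matching algorithm.** Freezing a random sample of what FD discards attains the randomized bound up to logarithms. With $2l$ active rows, it reduces the FD error $\Delta_T$ to $\epsilon$ using $\tilde O(l(1+\Delta_T/\epsilon)^2)$ frozen rows, even on adaptive streams.

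- **Consequences for bandits.** When the active memory is below a small multiple of $d^2$ bits, inserting a reward-independent sketch into the least squares formula with bias $\beta=O(\sqrt T/d)$ needs $\Omega(T/\beta^2)$ frozen bits. An incremental estimator avoids this cost and matches the regret of OFUL with $O(d)$ active real numbers.

**Related Work.** The space lower bounds for covariance sketches in Ghashami et al. (2016) do not distinguish rewritable from frozen memory. The closest work is Huang et al. (2021), on $p$ servers that sketch a distributed matrix to error $\alpha\|X\|_F^2$. They prove a deterministic lower bound of $\Omega(pd/\alpha)$ bits and give a randomized protocol with $\tilde O(\sqrt p\,d/\alpha)$ words. Their lower bound, combined with Lemma 1 below, yields a statement of the kind in Corollary 1(i). Our Theorem 1 adds the precision factor. We know of no earlier counterpart to our randomized bound, which also shows that their protocol is nearly optimal (Remark 2).

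The gap between $p$ and $\sqrt p$ is familiar from distributed counting (Huang et al., 2012; Woodruff & Zhang, 2012). Applying the entropy power inequality to conditionally independent sources comes from multiterminal source coding (Oohama, 1998). Jayaram et al. (2024) study streaming with few writes for frequency problems. Yin et al. (2026) accelerate FD-type updates without restricting what is rewritten.

Algorithm 1 adapts the singular value sampling of Huang et al. (2021); Huang (2019) also combines FD with sampling. Algorithm 2 combines online row sampling (Cohen et al., 2016), used for Newton steps by Calandriello et al. (2017), with confidence sets around an online Newton iterate (Zhang et al., 2016).

**Organization.** Section 2 defines the model. Section 3 gives the lower bounds and the algorithm. Section 4 treats linear bandits, and Section 5 concludes. Longer proofs are in the appendices.

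## 2 Revisiting Active and Inactive Blocks

**Notations.** Throughout, $T\ge d\ge2$, and the rows $x_1,\dots,x_T$ of $X$ have norm at most one. We write $\|\cdot\|_2$ for the spectral norm, $\|v\|_M^2=v^\top Mv$, and $X_{[k]}$ for the best rank-$k$ approximation of $X$. The base of $\log$ is two. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. Theorem numbers of Wen et al. refer to the version named first in the references.

### 2.1 Sketches with a Frozen Tape

An **$(A,F)$-sketch** has an active memory of $A$ bits and an initially empty binary tape. In round $t$ it sees $t$, $x_t$, its memory, the entire tape, and an unlimited random string. After an arbitrary Borel computation, it overwrites the memory and may append bits to the tape. On every stream, the expected final length of the tape is at most $F$.

At the end, the sketch computes a matrix $\hat C$ from its memory, tape and random string. It has **error $\epsilon$** if, on every stream,
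$$\Pr\big[\|\hat C-X^\top X\|_2\le\epsilon\big]\ge 2/3 .$$
A deterministic sketch uses no random string.

This model contains DBS with any block schedule and any finite-precision block sketch. It also covers algorithms with a small cache and a rewritable external memory: the log of their writes is a tape, so a lower bound on $F$ bounds their total write volume.

### 2.2 The Structure of Transcripts

The lower bounds use only the following property of the model.

**Lemma 1 (Product structure).** *Consider streams made of $p$ blocks of prescribed lengths, followed by zero rows. There is a prefix-free transcript $M$ of expected length at most*
$$B:=p(A+1)+2F$$
*with two properties for each fixed random string. First, $M$ determines the output. Second, the inputs that produce a given $M$ form a product set $S_1\times\dots\times S_p$, with one factor per block.*

*Proof.* After each block, record the $A$ memory bits. Then record each bit $b$ appended during the block as $1b$, and end with a $0$. This code is prefix-free and has the stated length. It determines the memory and tape after every block, and hence the output. The $j$-th record depends only on block $j$ and the earlier records. Fixing all records therefore constrains each block separately. ∎

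## 3 Frozen Blocks under a Global Error Bound

### 3.1 Lower Bounds

The decomposability lemma of Wen et al. bounds the global error by the sum of the block errors. The next two theorems are converses to it. For deterministic sketches, block errors must add. For randomized sketches, their squares must add.

**Theorem 1.** *Let $k,p$ be positive integers with $k\le d/2$ and $pk\le T$. Every deterministic $(A,F)$-sketch with error $\epsilon$ satisfies*
$$p(A+1)+2F\ \ge\ \frac{pkd}{2}\,\log\frac{p}{2\epsilon}.$$

**Theorem 2.** *For the same $k$ and $p$, every randomized $(A,F)$-sketch with error $\epsilon$ satisfies*
$$p(A+1)+2F\ \ge\ \frac{pkd}{3}\,\log\frac{T}{32k\sqrt p\,\epsilon}.$$

The proofs are in Appendices A and B. To express the active memory in rows, set
$$a:=\lceil 6(A+1)/d\rceil .$$

**Corollary 1.** *Suppose that an $(A,F)$-sketch has error $\epsilon$ and that $a\le d/2$.*

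*(i) If it is deterministic and $a\le T/(8\epsilon)$, then $F\ge Td/12$.*

*(ii) If it is randomized and $a\le T/(64\epsilon)$, then*
$$F\ge\frac d{24}\min\Big\{T,\ \frac{T^2}{4096\,a\epsilon^2}\Big\}.$$

*Proof.* Take $k=a$, so that $p(A+1)\le pad/6$. For (i), take $p=\lfloor T/a\rfloor\ge T/(2a)\ge4\epsilon$. The logarithm in Theorem 1 is at least one, so $F\ge pad/6\ge Td/12$.

For (ii), take $p=\lfloor\min\{T/a,\ (T/(64a\epsilon))^2\}\rfloor\ge1$. The logarithm in Theorem 2 is at least one, so $F\ge pad/12$. The floor loses at most a factor of two. ∎

**Corollary 2 (All or nothing).** *Let $0<\gamma\le1/2$ and $T^\gamma\ge\max\{d^2,2^{20}\}$. Every randomized sketch with error $\epsilon\le T^{1/2-\gamma}$, and every deterministic sketch with error $\epsilon\le T^{1-\gamma}$, satisfies*
$$\frac{A+1}{d^2}+\frac{2F}{Td}\ \ge\ \frac{\gamma}{36}\log T .$$

*Proof.* Take $k=\lfloor d/2\rfloor\ge d/3$ and $p=\lfloor T/k\rfloor\ge T/d$. The argument of the logarithm is at least $T^\gamma/(2d)$ in Theorem 1. Since $k\sqrt p\le\sqrt{dT}$, it is at least $T^\gamma/(32\sqrt d)$ in Theorem 2. Both quantities are at least $T^{\gamma/4}$. Divide the inequalities by $pd^2$. ∎

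**Remark 1 (How far DBS can be improved).** For $\epsilon\ge1$, both ends of Corollary 2 are attained. One can keep $X^\top X$ active, or freeze every row, using $O(\log T)$ bits per entry. So no mixture saves more than a constant factor on both resources.

The FD regret bound of Wen et al. (Theorem 3) grows like $\epsilon^{3/2}\sqrt T$, and it is sublinear only for $\epsilon=o(T^{1/3})$. At long horizons, Corollary 2 covers that entire range. Every hard stream also arises in a bandit problem, because the arm sets $\{x_t,-x_t\}$ force the same covariance matrix under every policy.

**Remark 2 (Distributed sketching).** The transcript of any $B$-bit blackboard protocol among $p$ servers has the properties in Lemma 1. Suppose its error is $\alpha\|X\|_F^2$, where $1/(32d)\le\alpha\sqrt p\le1/64$. Apply the proof of Theorem 2 with $k=\lfloor1/(64\alpha\sqrt p)\rfloor$, $T=pk$ and $\epsilon=\alpha T$. This gives $B\ge\sqrt p\,d/(384\alpha)$, which matches the randomized protocol of Huang et al. (2021) up to logarithms.

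### 3.2 Algorithm Descriptions

**High-Level Ideas.** Each FD shrinking step discards a matrix of low rank and small norm. These matrices are positive semidefinite, so their effects accumulate. We freeze each one with a small probability and rescale it. The error then becomes a martingale.

**Algorithm 1: Shrink-and-Freeze.** The inputs are $l<d$, $\epsilon$, $\delta$ and $T$. Set $L=\ln(4d/\delta)$, $\Lambda=1+\ln(1+T/\epsilon)$ and $u_0=0$. Add each arriving row to the active block. After the $j$-th batch of $l$ rows:

1. Let $G$ be the Gram matrix of the at most $2l$ active rows, and let $\sigma_j$ be its $(l+1)$-th largest eigenvalue.
2. Replace the active rows by at most $l$ rows with Gram matrix $(G-\sigma_jI)_+$. Put $E_j=G-(G-\sigma_jI)_+$.
3. Set
$$u_j=u_{j-1}+\sigma_j,\qquad g_j=\frac{\epsilon^2}{3L\Lambda(\epsilon+u_j)},\qquad q_j=\min\{1,\sigma_j/g_j\}.$$
4. With probability $q_j$, freeze at most $2l$ rows with Gram matrix $E_j/q_j$.

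The estimate $\hat C_t$ is the Gram matrix of all active and frozen rows.

### 3.3 Analysis

As in Wen et al., let
$$\Delta_T=\min_{0\le k<l}\frac{\|X-X_{[k]}\|_F^2}{l-k}\le \frac Tl .$$

**Theorem 3.** *Algorithm 1 keeps at most $2l$ active rows, takes $O(dl)$ amortized time per update, and never reads frozen rows during an update. The stream may depend on its past random choices. With probability at least $1-\delta$, the error is at most $\epsilon$ in every round $t\le T$, and the number of frozen rows is*
$$O\big(\min\{T,\ l\,(1+\Delta_T/\epsilon)^2L\Lambda\}\big).$$

**Corollary 3 (The trade-off).** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\ge1$ and $Cd\log T\le A\le cd\min\{d,T/\epsilon\}$. Up to a factor $O(\log^4T)$, the least $F$ that permits error $\epsilon$ is*
$$Td\ \ \text{for deterministic sketches},\qquad \min\Big\{Td,\ \frac{d^2T^2}{A\epsilon^2}\Big\}\ \ \text{for randomized sketches}.$$

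Both statements are proved in Appendix C, including the effect of rounding.

**Remark 3.** When $T/\epsilon\le d$, FD achieves error $\epsilon$ with about $T/\epsilon$ active rows. Up to logarithms, shrinking this active block by a factor $r$ multiplies the total size by $r$, until the total reaches the length of the stream. A deterministic sketch has no such intermediate regime.

## 4 Linear Bandits through Frozen Blocks

A bandit algorithm need not ask for additive error. We first show that two natural relaxations remain expensive, and then give one that is not.

**The plug-in estimator.** The methods of Kuzborskij et al., Chen et al. and Wen et al. build a matrix $\hat A\succ0$ from the arms and use $\hat\theta=\hat A^{-1}\sum_t r_tx_t$. Their confidence radius includes an upper bound on the bias
$$\operatorname{bias}(\hat A)=\sup_{\|\theta\|\le1}\big\|\hat A^{-1}X^\top X\theta-\theta\big\|_{\hat A}.$$

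**Corollary 4.** *Suppose a randomized $(A,F)$-sketch achieves $\operatorname{bias}(\hat A)\le\beta$ with probability at least $2/3$ on every stream. If $\beta\ge1$ and $a\le\min\{d/2,\sqrt T/(128\beta)\}$, then*
$$F\ge 2^{-19}\,\frac{dT}{a\beta^2}\ge2^{-18}\,\frac{T}{\beta^2}.$$

*Proof.* The bias equals $\|\hat A^{-1/2}(X^\top X-\hat A)\|_2$. On the success event, $e=\|X^\top X-\hat A\|_2$ therefore satisfies $e\le\beta\|\hat A\|_2^{1/2}\le\beta\sqrt{T+e}$. Since $\beta\le\sqrt T$, this gives $e\le2\beta\sqrt T$. Apply Corollary 1(ii) with $\epsilon=2\beta\sqrt T$. ∎

For fixed $d$, a bias polylogarithmic in $T$ thus requires an active memory of order $d^2$ or a tape almost linear in $T$.

**Constant-factor approximation.** Confidence widths need only a multiplicative approximation of the covariance matrix. For deterministic sketches, this relaxation does not help.

**Theorem 4.** *Let $\kappa\ge1$ and $\lambda>0$. Suppose a deterministic $(A,F)$-sketch always outputs $\hat A$ with*
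$$\kappa^{-1}(\lambda I+X^\top X)\preceq\hat A\preceq\kappa(\lambda I+X^\top X).$$
*If $a\le\min\{d,T/\lambda\}/(8\kappa^2)$, then $F\ge Td/12$.*

The proof is in Appendix D.

**Changing the estimator and randomizing.** Assume $\|\theta_\star\|\le1$ and $r_t=x_t^\top\theta_\star+\eta_t$, with conditionally $1$-subgaussian noise. The finite arm sets $\mathcal X_t$ lie in the unit ball and may depend on the entire past.

**Algorithm 2: FrozenLinUCB.** Set $\tau=\ln(5/\delta)$, $D_0=d\ln(1+5T/\delta)$, $\beta^2=80D_0$, $\theta_0=0$ and $\hat A_0=I$. In round $t$:

1. Play $x_t\in\arg\max_{x\in\mathcal X_t}\{x^\top\theta_{t-1}+\beta\|x\|_{\hat A_{t-1}^{-1}}\}$, and put $s_t=x_t^\top\hat A_{t-1}^{-1}x_t$.
2. Set $\theta_t=\theta_{t-1}+\hat A_{t-1}^{-1}x_t\,(r_t-x_t^\top\theta_{t-1})/(1+s_t)$.
3. Let $q_t=\min\{1,4\tau s_t\}$. Set $w_t=1/q_t$ with probability $q_t$, and $w_t=0$ otherwise.
4. Define $\hat A_t=\hat A_{t-1}+w_tx_tx_t^\top$. If $w_t>0$, freeze the row $z_t=\sqrt{w_t/(1+w_ts_t)}\,\hat A_{t-1}^{-1}x_t$.

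The matrix $\hat A_t$ is never stored. By the Sherman–Morrison formula, $\hat A_t^{-1}=I-\sum_z zz^\top$, where the sum runs over the frozen rows. Each product $\hat A_t^{-1}x$ takes one pass over the tape.

**Theorem 5.** *Algorithm 2 uses $O(d)$ rewritable real numbers, including scratch space. With probability at least $1-\delta$, it freezes at most $8\tau D_0$ rows and*
$$\mathrm{Regret}_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}(x-x_t)^\top\theta_\star\ \le\ 51\,d\sqrt T\,\ln(1+5T/\delta).$$

The proof is in Appendix E.

**Remark 4.** Theorem 5 counts real numbers, as Wen et al. do. It reduces the worst-case *rewritable* memory from $d^2$ to $O(d)$. It does not reduce total memory or running time.

## 5 Conclusion

Under an additive error guarantee, freezing cannot substantially shrink the active block of a deterministic sketch unless essentially the whole stream is frozen. Randomization permits a trade-off, which disappears at long horizons when the error is polynomially below $\sqrt T$. The lower bounds concern covariance approximation and the plug-in estimator, and Theorem 5 shows that this distinction from regret matters. We leave open the logarithmic gap in Corollary 3.

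## A Proof of Theorem 1

**The hard streams.** Let $m=\lceil d/2\rceil$ and $D=km$. Let $\mathcal K\subset\mathbb R^D$ be the set of $k\times m$ matrices whose rows have norm at most one.

Fix an integer $w\ge1$ with $pkw\le T$. A matrix $V\in\mathcal K$ with rows $v_1,\dots,v_k$ defines a block of the stream. The block consists of the vectors
$$(e_i,v_i)/\sqrt2\in\mathbb R^k\times\mathbb R^m,\qquad i=1,\dots,k,$$
each repeated $w$ times and padded with zero coordinates to dimension $d$. The stream consists of the blocks of $V_1,\dots,V_p$, followed by zero rows.

The $k\times m$ off-diagonal block of $X^\top X$ is $(w/2)S$, where $S=\sum_jV_j$. Let $\hat S$ be $2/w$ times the corresponding block of $\hat C$. Each row of a matrix has norm at most the spectral norm of the matrix, so
$$\|\hat C-X^\top X\|_2\le\epsilon\quad\Longrightarrow\quad S-\hat S\in\rho\mathcal K,\qquad \rho:=2\epsilon/w. \tag{1}$$

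**The volume argument.** Take $w=1$. By Lemma 1 there are at most $2^B$ transcripts. One of them therefore has an input set $S_1\times\dots\times S_p$ with
$$\prod_j\operatorname{vol}(S_j)\ge2^{-B}\operatorname{vol}(\mathcal K)^p .$$
We may take each $S_j$ compact, by passing to subsets with arbitrarily small loss of volume.

All these inputs give the same $\hat S$. By (1), the Minkowski sum $S_1+\dots+S_p$ lies in $\hat S+2\epsilon\mathcal K$. The Brunn–Minkowski inequality and AM–GM now give
$$2\epsilon\operatorname{vol}(\mathcal K)^{1/D}\ \ge\ \sum_j\operatorname{vol}(S_j)^{1/D}\ \ge\ p\,2^{-B/(pD)}\operatorname{vol}(\mathcal K)^{1/D}.$$
Hence $B\ge pD\log(p/(2\epsilon))$. If the logarithm is positive, use $D\ge kd/2$. Otherwise the theorem is trivial. ∎

## B Proof of Theorem 2

Use the streams of Appendix A with $w=\lfloor T/(pk)\rfloor\ge T/(2pk)$. Draw $V_1,\dots,V_p$ independently and uniformly from $\mathcal K$. Let $\omega$ be the random string, let $h$ denote differential entropy in bits, and put $h_0=\log\operatorname{vol}(\mathcal K)$. Since $M$ is prefix-free, $H(M\mid\omega)\le B$.

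We may assume that the logarithm in the theorem is positive. This implies $\sqrt p>\rho$.

**Bounding the entropy from below.** Fix $\omega$ and a transcript $\mu$ of positive probability. By Lemma 1, the $V_j$ are conditionally independent and uniform on sets $S_j$. Moreover,
$$\sum_j\log\operatorname{vol}(S_j)=ph_0+\log\Pr[M=\mu\mid\omega].$$

The entropy power inequality states that independent vectors $Y_j\in\mathbb R^D$ with densities and finite entropies satisfy
$$2^{2h(\sum_jY_j)/D}\ge\sum_j2^{2h(Y_j)/D}.$$
Together with AM–GM, it gives
$$h(S\mid\omega,M=\mu)\ge\frac D2\log p+h_0+\frac1p\log\Pr[M=\mu\mid\omega].$$
Averaging over $\omega$ and $\mu$,
$$h(S\mid\omega,M)\ \ge\ \frac D2\log p+h_0-\frac Bp. \tag{2}$$

**Bounding the entropy from above.** Let $f\le1/3$ be the probability that $S-\hat S\notin\rho\mathcal K$. Revealing whether this happens lowers the conditional entropy by at most one bit.

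On success, $S$ lies in a known translate of $\rho\mathcal K$. Its conditional entropy is then at most $h_0+D\log\rho$.

On failure, $\mathbb E[\|S\|_F^2\mid\text{failure}]\le pk/f$, because the $V_j$ are independent and centered. The Gaussian maximum-entropy bound gives conditional entropy at most
$$\frac D2\log\frac{2\pi e\,p}{fm}\ \le\ h_0+\frac D2\log p+\frac D2\log\frac{\pi e}{2f}.$$
The last step uses $h_0\ge D\log(2/\sqrt m)$, which holds because $\mathcal K$ contains a cube of side $2/\sqrt m$. If $f=0$, this case is absent.

For $0<f\le1/3$ we have $f\log(\pi e/(2f))\le1.24$. Therefore
$$h(S\mid\omega,M)\le1+h_0+(1-f)D\log\rho+\frac{fD}2\log p+0.62D. \tag{3}$$

**Combining the bounds.** By (2) and (3),
$$\frac Bp\ \ge\ (1-f)D\log\frac{\sqrt p}\rho-2D\ \ge\ \frac{2D}3\log\frac{\sqrt p}{8\rho}.$$
Finally, $\sqrt p/(8\rho)=w\sqrt p/(16\epsilon)\ge T/(32k\sqrt p\,\epsilon)$, and $D\ge kd/2$. ∎

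## C Proof of Theorem 3 and Corollary 3

**The discarded mass.** The eigenvalues of $E_j$ are those of $G$ capped at $\sigma_j$. Thus
$$\operatorname{rank}E_j\le2l,\qquad 0\preceq E_j\preceq\sigma_jI,\qquad \operatorname{tr}E_j\ge l\sigma_j .$$
Let $u=\sum_j\sigma_j$ and $E=\sum_jE_j$. The active Gram matrix equals $X^\top X-E$, so $E\preceq X^\top X$. Also $E\preceq uI$.

Split the trace of $E$ between the top $k$ right singular directions of $X$ and their complement. This gives
$$lu\le\operatorname{tr}E\le ku+\|X-X_{[k]}\|_F^2 ,$$
and hence $u\le\Delta_T$, as in the standard FD analysis.

**The error.** Let $\chi_j$ indicate that batch $j$ is frozen. The error after any round is a partial sum of the martingale differences $Y_j=(\chi_j/q_j-1)E_j$. We take $Y_j=0$ when $\sigma_j=0$.

If $q_j=1$, then $Y_j=0$. Otherwise, conditionally on everything before the coin flip,
$$\|Y_j\|_2\le g_j\le\frac\epsilon{3L},\qquad \mathbb E[Y_j^2]\preceq\sigma_jg_jI .$$
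Since $\sigma_j/(\epsilon+u_j)\le\ln\frac{\epsilon+u_j}{\epsilon+u_{j-1}}$, we have on every path
$$\sum_j\sigma_jg_j\le\frac{\epsilon^2}{3L\Lambda}\ln(1+u/\epsilon)\le\frac{\epsilon^2}{3L}.$$

We use the matrix Freedman inequality (Tropp, 2011). It concerns symmetric $d\times d$ martingale differences of norm at most $R$, whose predictable variation has norm at most $v$. The probability that some partial sum has norm at least $\epsilon$ is at most
$$2d\exp\Big(-\frac{\epsilon^2/2}{v+R\epsilon/3}\Big).$$
In our case this is at most $2de^{-9L/8}\le\delta/2$.

**The tape.** On every path,
$$\sum_jq_j\le3L\Lambda\,u(\epsilon+u)/\epsilon^2\le3L\Lambda(1+\Delta_T/\epsilon)^2 .$$
The process $\exp\sum_j(\chi_j-2q_j)$ is a supermartingale. So with probability at least $1-\delta/2$, at most $2\sum_jq_j+\ln(2/\delta)$ batches are frozen. Each contributes at most $2l$ rows, and there are at most $T/l$ batches. Each batch needs one SVD costing $O(dl^2)$. This proves Theorem 3.

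**Rounding and Corollary 3.** Let $1\le\epsilon\le T$ and $\delta=1/3$. All stored numbers have magnitude polynomial in $T$. With $O(\log T)$ bits per entry, each round's rounding changes the active Gram matrix, and any newly frozen Gram matrix, by at most $\epsilon/(4T)$ in nuclear norm. The stored counter $u_j$ is rounded upward, by at most $\epsilon/T$ per batch.

Define $E_j$ from the rows actually stored. The martingale argument is unchanged, and the error increases by at most $\epsilon/2$. Taking traces gives $lu\le T+\epsilon$, which is enough for the variance bound. Running the algorithm with $2\epsilon/3$ therefore gives error $\epsilon$.

Choose $l=\Theta(A/(d\log T))$ so that the active rows and the counter fit in $A$ bits. Then $l\le T/\epsilon$, and the expected tape length is
$$O\Big(d\log T\cdot\min\Big\{T,\ \frac{T^2\log^2T}{l\epsilon^2}\Big\}\Big).$$
This is within $O(\log^4T)$ of the randomized value in Corollary 3. The deterministic upper bound freezes every rounded row. For small enough $c$, both lower bounds follow from Corollary 1. ∎

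## D Proof of Theorem 4

Use $p=\lfloor T/a\rfloor\ge T/(2a)$ blocks, each consisting of $a$ arbitrary rows from the unit ball of $\mathbb R^d$. As in Appendix A, some transcript has an input set $S_1\times\dots\times S_p$ of normalized volume at least $2^{-B}$. We may again take the factors compact.

Let $R_j$ be the set of rows that occur in some member of $S_j$. Let $\rho_j$ be the radius of a ball with the same volume as $R_j$. Since $S_j\subset R_j^a$, we have $\prod_j\rho_j^{ad}\ge2^{-B}$.

Let $y$ be uniform on the unit sphere. Urysohn's inequality, applied to the convex hull of $R_j$, gives $\mathbb E\max_{x\in R_j}x^\top y\ge\rho_j$. By Jensen's inequality and AM–GM,
$$\mathbb E\sum_j\max_{x\in R_j}(x^\top y)^2\ \ge\ \sum_j\rho_j^2\ \ge\ p\,2^{-2B/(pad)}. \tag{4}$$

Fix one stream $X_0$ with this transcript. It satisfies $\mathbb E\|X_0y\|^2\le pa/d$. For each $y$, the product structure supplies a stream $X_y$ with the same transcript that contains a maximizing row in every block. The two streams have the same output, so
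$$\lambda+\|X_yy\|^2\le\kappa^2(\lambda+\|X_0y\|^2).$$
Averaging over $y$ and using (4),
$$2^{-2B/(pad)}\le\kappa^2\Big(\frac\lambda p+\frac ad\Big)\le\frac14+\frac18<\frac12 .$$
Hence $B\ge pad/2$. Since $p(A+1)\le pad/6$, we obtain $F\ge pad/6\ge Td/12$. ∎

## E Proof of Theorem 5

Write
$$v_t=\theta_t-\theta_\star,\qquad \mu_t=\frac{s_t}{1+s_t},\qquad V_t=\|v_t\|_{\hat A_t}^2,\qquad U_t=\|v_t\|^2_{\hat A_{t-1}}.$$
Note that $U_t$ is determined before $w_t$ is drawn. We use five events, each failing with probability at most $\delta/5=e^{-\tau}$. The last four follow from Ville's inequality for nonnegative supermartingales.

**Bounding the determinant and the leverage scores.** We have $\mathbb E\operatorname{tr}\hat A_T\le d+T$, and $\hat A_T\succeq I$. Markov's inequality for $\operatorname{tr}\hat A_T-d$, followed by AM–GM, gives the first event:
$$\ln\det\hat A_T\le D_0 .$$
Each frozen row multiplies the determinant by $1+s_t/q_t\ge1+1/(4\tau)$. So at most $8\tau D_0$ rows are frozen.

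The conditional mean of $1/(1+w_ts_t)$ is $1-\mu_t$ if $q_t=1$. Otherwise it is $1-4\tau s_t/(4\tau+1)$. Both values are at most $e^{-\mu_t/2}$. Thus $\exp(\sum_{i\le t}\mu_i/2)/\det\hat A_t$ is a supermartingale, and the second event gives
$$\sum_{t\le T}\mu_t\le2(D_0+\tau)\le4D_0. \tag{5}$$

**One step of the estimator.** Put $b_t=(1-\mu_t)x_t^\top v_{t-1}$ and $c_t=x_t^\top v_t$. The update of $\theta_t$ gives $c_t=b_t+\mu_t\eta_t$. Expanding the square gives the recursive least squares identity
$$\|v_t\|^2_{\hat A_{t-1}+x_tx_t^\top}=V_{t-1}+\eta_t^2-(1+s_t)(\eta_t-c_t)^2 .$$
Since $s_t\ge0$, it follows that
$$V_t-V_{t-1}\le2\eta_tc_t+(w_t-2)c_t^2 .$$
Now use $b_t^2\le2c_t^2+2\mu_t^2\eta_t^2$ and $\mu_t\le1$ to obtain
$$V_t-V_{t-1}\le\Big(2\eta_tb_t-\frac{b_t^2}4\Big)+\frac52\mu_t\eta_t^2+\Big(w_t-\frac32\Big)c_t^2. \tag{6}$$
Because $U_t=V_t-w_tc_t^2$, the first two terms alone bound $U_t-V_{t-1}$.

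**Bounding the three terms.** The quantities $b_t$ and $\mu_t$ are determined before $\eta_t$. Subgaussianity gives, conditionally,
$$\mathbb E\,e^{\eta_tb_t/4-b_t^2/32}\le1,\qquad \mathbb E\,e^{\mu_t\eta_t^2/4}\le(1-\mu_t/2)^{-1/2}\le e^{\mu_t/2}.$$
The third and fourth events are therefore that, for all $t$,
$$\sum_{i\le t}\Big(2\eta_ib_i-\frac{b_i^2}4\Big)\le8\tau,\qquad \sum_{i\le t}\mu_i\eta_i^2\le2\sum_{i\le t}\mu_i+4\tau. \tag{7}$$

For the last term, let $\zeta=2\tau/\beta^2$, and suppose $U_t\le\beta^2$. If $0<q_t<1$, Cauchy–Schwarz gives $c_t^2\le s_tU_t$, so $\zeta c_t^2/q_t\le1/2$. Since $e^z\le1+1.3z$ on $[0,1/2]$, averaging over $w_t$ gives
$$\mathbb E\exp\big(\zeta(w_t-3/2)c_t^2\big)\le1 .$$
This also holds when $q_t\in\{0,1\}$. The fifth event is therefore that, for all $t$,
$$\sum_{i\le t}\mathbf 1\{U_i\le\beta^2\}\Big(w_i-\frac32\Big)c_i^2\le\frac\tau\zeta=\frac{\beta^2}2. \tag{8}$$

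**The confidence ellipsoid.** Work on all five events. We have $V_0\le1$. Suppose $U_i\le\beta^2$ for all $i<t$. Summing (6) and applying (5), (7) and (8),
$$U_t\le1+18\tau+20D_0+\beta^2/2\le\beta^2 ,$$
where we used $1\le\tau\le D_0$. The indicator in (8) is then one at time $t$ as well, so the same bound holds for $V_t$. By induction, $V_t\le\beta^2$ for every $t$.

**The regret.** By optimism, the regret in round $t$ is at most $\min\{2,2\beta\sqrt{s_t}\}\le2\beta\sqrt{2\mu_t}$. Cauchy–Schwarz and (5) give
$$\mathrm{Regret}_T\le2\beta\sqrt{8TD_0}\le51D_0\sqrt T .\qquad∎$$
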